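# Sharp Reward Thresholds for Bellman Completeness to Force Lumpable Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear value space that contains the constants and is Bellman complete for every reward it represents must come from a lumpable state partition (Anonymous, 2026). We determine how far "every reward" can be relaxed, for exact closure in finite Markov decision processes with $N\ge2$ actions. We measure rewards by the standard Gaussian on the value space, in the $L^2$ geometry of any fully supported state distribution. Completeness for more than a $1/N$ fraction of rewards forces a partition, and a fraction above $\max\{1/2,(N-2)/(N-1)\}$ forces a lumpable one. Even a fraction $N^{-k}$ forces a partition subspace of codimension at most $k$. These statements follow from one product inequality, and we construct examples that approach equality for all feasible parameters.

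We also prove lower bounds for finite certificates. A known nontrivial partition with $d$ blocks needs exactly $N-1$ rewards, or exactly $N(d-1)$ deterministic membership queries. Now suppose that the reward weights are fixed before the encoder, that the encoder has $d\ge3$ coordinates including a bias, and that the action affects the expected next features at every state. Then $\Theta(d+N)$ rewards are necessary and sufficient, and for two actions the number is $2d-1$ or $2d$.

## 1 Introduction

Analyses of fitted value methods often assume that Bellman updates stay inside a fixed function class (Chen & Jiang, 2019; Chang et al., 2022). Anonymous (2026) showed that the universal form of this assumption is rigid. If a linear space containing the constants is closed under the updates of all rewards it represents, then it is the space of a lumpable partition. For an encoder with $k\ge2$ distinct rows, that paper also certifies the property with at most $3k-4+Nk$ membership queries.

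A representation may serve many rewards without serving all of them. Take three absorbing states and let $F=\{f:2f(s_3)=f(s_1)+f(s_2)\}$. This is not a partition space, yet it is complete for every reward under which one action is best at both $s_1$ and $s_2$. How many rewards can a space serve before it is forced to be a lumpable partition?

Earlier work covers the two ends of this question. State abstraction starts from a lumpable partition and derives closure (Givan et al., 2003), and Anonymous (2026) proves the converse when all rewards are required. Work on linear Bellman completeness fixes one reward and uses state-action features, where closure need not even imply low-rank dynamics (Zanette et al., 2020; Golowich & Moitra, 2024). Between these ends lies multi-task learning, in which rewards are weight vectors on shared features and are often sampled at random (Barreto et al., 2017; Touati & Ollivier, 2021). The set of rewards that make a policy optimal, and its probability, have also been studied (Ng & Russell, 2000; Turner et al., 2021). We know of no earlier bound on the fraction of rewards for which a value space is complete.

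Our approach splits the value space into components on which random rewards are independent. A component of dimension above one survives only if a single action dominates on all of it. A nonlumpable action survives only if no continuation makes it strictly best. We bound both probabilities sharply.

Our contributions are as follows.

1. We prove a product inequality for the Gaussian fraction of rewards for which a space is complete (Theorem 5). At fraction one it gives the characterization of Anonymous (2026).
2. We construct examples that approach this inequality for all feasible parameters (Theorem 6). They determine the exact thresholds for a partition and for lumpability. In high dimension and at fixed codimension, no other density on whitened weights has asymptotically better thresholds (Proposition 8).
3. We find the exact size of deterministic certificates for a known partition (Theorem 9). For encoders chosen after the rewards, under the assumptions in the abstract, we find the number of rewards up to a constant factor, and up to one reward for two actions (Theorem 10).

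## 2 Preliminaries

### 2.1 Bellman Updates and the Completeness Fraction

Let $S$ and $A$ be finite, with $N=|A|\ge2$. Fix stochastic matrices $P_a$, a discount $\gamma\in(0,1)$, and a space $F\le\mathbb R^S$ of dimension $d$ with $\mathbf 1\in F$. For a reward $r=(r_a)\in F^A$, put
$$(B_rv)(s)=\max_{a\in A}\{r_a(s)+\gamma(P_av)(s)\}.$$
The space is *complete for $r$* if $B_rF\subseteq F$. It is *universally complete* if this holds for all $r\in F^A$.

An *encoder* is a matrix $\Phi\in\mathbb R^{S\times d}$ whose columns form a basis of $F$. A weight tuple $w\in(\mathbb R^d)^A$ defines the reward $\Phi w=(\Phi w_a)_a$. Given a fully supported distribution $\mu$ on $S$, the encoder is *whitened* if its columns are orthonormal in $L^2(\mu)$.

**Definition 1 (Completeness fraction).** Let $\Phi$ be whitened and let $w$ have independent standard normal entries. The completeness fraction $\alpha$ is the probability that $F$ is complete for $\Phi w$.

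The fraction does not depend on which whitened encoder is used. All upper bounds below hold for every $\mu$.

### 2.2 Components and Consistent Actions

The sets $U\subseteq S$ with $\mathbf 1_UF\subseteq F$ are closed under complements and intersections. The minimal nonempty ones, $C_1,\dots,C_b$, therefore partition $S$. We call them *components*. They give an orthogonal decomposition
$$F=\bigoplus_{i=1}^bF_i,\qquad F_i=\mathbf 1_{C_i}F,\qquad d_i=\dim F_i.$$
Since $\mathbf 1_{C_i}\in F$, the functions constant on components form a subspace of $F$ of codimension $d-b$.

An action $a$ is *consistent on $C_i$* if $\mathbf 1_{C_i}P_aF\subseteq F$. Let $A_i$ be the set of these actions and let $n_i=|A_i|$. When $d_i=1$, consistency means that $P_av$ is constant on $C_i$ for all $v\in F$. The list $(d_i,n_i)_{i\le b}$ is the *profile* of the instance.

Thus $F$ is a *partition space*, consisting of all functions constant on the blocks of some partition, exactly when every $d_i=1$. That partition is lumpable for all actions exactly when, in addition, every $n_i=N$. In this case every action value is block-constant, so $F$ is universally complete.

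A state $s$ is *controlled* if $(P_av)(s)\ne(P_{a'}v)(s)$ for some actions $a,a'$ and some $v\in F$.

## 3 Structural Consequences of Completeness for a Fraction of Rewards

### 3.1 From Generic Closure to Two Gaussian Events

**Generic rewards.** We first describe what closure requires once a null set of coincidences is removed.

**Lemma 2 (Generic closure).** *For Lebesgue-almost every $r\in F^A$, completeness for $r$ implies the following on every component.*

*(a) For all $v\in F$ and $s\in C_i$, the maximum in $(B_rv)(s)$ is attained by an action in $A_i$.*

*(b) If $d_i\ge2$, then no state of $C_i$ is controlled, $A_i=A$, and one action has the largest reward throughout $C_i$.*

*Proof idea:* Where the greedy policy is locally constant in $v$, its evaluation operator must preserve $F$. Golowich & Moitra (2024) make a related passage from optimal updates to policy updates for state-action features. For a generic reward, the greedy policy must then be constant on components. A switch of action would require a simultaneous tie across a whole component, which is not generic when $d_i\ge2$. See Appendix A.1.

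**Dominant actions.** Each additional dimension of a component makes the event in (b) less likely.

**Lemma 3 (Dominance).** *Under the distribution of Definition 1, the probability that one action has the largest reward throughout $C_i$ is at most $N^{1-d_i}$.*

*Proof idea:* Whitened rows decompose the identity. Following Ball's (1989) method for sections of the cube, we apply the geometric Brascamp–Lieb inequality to the events that a given action wins at each state.

**Hidden actions.** By (a), an inconsistent action must stay below the upper envelope of the consistent ones for every continuation. The next inequality shows that $n$ consistent actions conceal it no better than the maximum of $n-1$ independent rewards would. Write $G$ for the standard normal distribution function, with $G(-\infty)=0$.

**Lemma 4 (Envelope inequality).** *Let $g_1,\dots,g_n$ be independent standard normals, let $x\in\mathbb R^n\setminus\{0\}$, and put $M=\inf_{t\in\mathbb R}\max_l(g_l+tx_l)$. For every integer $j\ge1$,*
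$$\mathbb E\,G(M)^j\le\frac{n-1}{n-1+j}.$$

*Proof idea:* We condition on sign patterns, in the spirit of Wendel (1962). At a level $u\ge0$, patterns with at most one exceedance already give $\Pr(M\le u)\ge G(u)^{n-1}$. This comparison can fail at $-u$. A coupling shows that the surplus at $u$ covers the deficit at $-u$.

### 3.2 Sharp Characterization

**Theorem 5 (Product inequality).** *Suppose $\alpha>0$. Then every $n_i\ge2$, and every component with $d_i\ge2$ has $n_i=N$ and no controlled state. Moreover,*
$$\alpha\le N^{-(d-b)}\prod_{i=1}^b\frac{n_i-1}{N-1}.\tag{1}$$

*Proof idea:* Rewards on different components are independent. Lemma 3 handles components with $d_i\ge2$, and Lemma 4 handles those with $d_i=1$.

Call a profile *feasible* if $2\le n_i\le N$ for all $i$, and $n_i=N$ whenever $d_i\ge2$.

**Theorem 6 (Matching examples).** *Fix $\gamma\in(0,1)$ and a feasible profile with $d\ge2$. Over instances with this profile and uniform $\mu$, the supremum of $\alpha$ equals the right side of (1).*

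*Proof idea:* We join $d_i$ large groups of states through one extra state that carries their average value. On a component of dimension one, we give one action a distant transition law and perturb the inconsistent actions slightly toward it.

When some $d_i=2$, these examples have an update, with rewards of sup norm one and zero continuation, at sup-norm distance at least $1/2$ from $F$. They are therefore not even approximately universally complete.

**Corollary 7 (Exact thresholds).**

*(i) If $\alpha>1/N$, then $F$ is a partition space.*

*(ii) If $\alpha>\max\{1/2,(N-2)/(N-1)\}$, then $F$ is the space of a lumpable partition, and hence $\alpha=1$.*

*(iii) If $\alpha\ge N^{-k}$, then $F$ contains a partition space of codimension at most $k$. At most $(N-1)\ln(1/\alpha)$ component-action pairs are inconsistent.*

*(iv) If every state is controlled, then $\alpha>0$ already forces a partition space. If also $N=2$, then $\alpha\in\{0,1\}$.*

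*For every $d\ge2$ and $N\ge2$, the thresholds in (i) and (ii) cannot be lowered.*

A different distribution on the weights does not help in high dimension.

**Proposition 8 (Other reward distributions).** *Fix $N$ and $k$. There are numbers $\epsilon_d\to0$ with the following property. Take any feasible profile of dimension $d\ge2$ with $d-b=k$, and draw $w$ from any probability density on $(\mathbb R^d)^A$. Some instance with this profile and a whitened encoder $\Phi$ is complete for $\Phi w$ with probability at least $1-\epsilon_d$ times the right side of (1).*

## 4 Consequences for Certification

### 4.1 A Known Encoder

Suppose that $F$ is known and the kernels are not. A *membership query* asks whether $B_rv\in F$ for one pair $(r,v)\in F^A\times F$.

If $F$ is not a partition space, it contains $f,g$ with $f\vee g\notin F$ (Anonymous, 2026, Lemma 2). One query then refutes completeness for all kernels. If $d=1$ or $d=|S|$, completeness is automatic. The next theorem settles the remaining case.

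**Theorem 9 (Optimal certificates).** *Let $F$ be a partition space with $2\le d<|S|$.*

*(i) The smallest set of rewards whose completeness implies universal completeness, for all kernels, has size $N-1$.*

*(ii) The worst-case number of queries used by an optimal deterministic adaptive test of universal completeness is $N(d-1)$.*

*Both upper bounds use rewards of sup norm at most one. In (ii), the continuations obey the same bound.*

*Proof idea:* With $N-2$ rewards, linear algebra gives a partial two-coloring of the actions, and exchanging the transitions of the two colors is invisible. For queries, a generic lumpable kernel makes each query test one direction of one action.

### 4.2 An Encoder Chosen after the Rewards

A learned encoder can adapt to its training rewards, so the preceding results do not apply to it. Let $T(d,N)$ be the least length of a list $w^1,\dots,w^m\in(\mathbb R^d)^A$ with the following property. For every finite instance in which all states are controlled, and every encoder with first column $\mathbf 1$, completeness for all $\Phi w^j$ implies universal completeness. Here the encoder need not be whitened or well conditioned.

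**Theorem 10 (Fixed reward weights).** *For $d\ge3$,*
$$\max\{2d-1,\;N-1\}\le T(d,N)\le4d+5N,\qquad T(d,2)\le2d.$$
*For two actions, almost every list of length $2d$ works. If uncontrolled states are allowed, no finite list works.*

*Proof idea:* Along a line of continuations, the update at a controlled state has a breakpoint. A linear dependence among encoder rows requires breakpoints to coincide, and a dimension count excludes this for enough generic rewards. For the lower bound, four states on a parallelogram cancel each other's breakpoints for any $2d-2$ rewards.

The parallelogram is the classical obstruction to recovering a measure from its projections (see Rényi, 1952). The split into two nonspanning families and the dimension count follow ideas from phase retrieval (Balan et al., 2006).

## 5 Conclusion

The lumpable partition theorem needs much less than universality. With two or three actions, completeness for more than half of the Gaussian rewards suffices, and no smaller threshold does. Inequality (1) gives the exact tradeoff at smaller fractions. All our results concern exact closure of state-value spaces. We have not proved versions for approximate closure, and we have not decided whether $T(d,2)$ is $2d-1$ or $2d$.

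## A Proofs of the Structural Results

### A.1 Generic closure

*Proof of Lemma 2.* For a policy $\sigma:S\to A$, let $r_\sigma$ and $P_\sigma$ use action $\sigma(s)$ at state $s$. Exclude every reward that satisfies one of these conditions:

1. $r_a(s)=r_{a'}(s)$ for some $s$ and $a\ne a'$.
2. $r_\sigma\in F$ for some policy that is nonconstant on a component.
3. For some $d_i\ge2$ and $a\ne a'$, the map $v\mapsto\mathbf 1_{C_i}(P_a-P_{a'})v$ on $F$ has rank at most one, and its range contains $\mathbf 1_{C_i}(r_a-r_{a'})$.

Each condition describes finitely many proper subspaces of $F^A$. For the first, this follows from $\mathbf 1\in F$. For the second, some set $U=\{\sigma=a\}$ splits a component, so $\mathbf 1_Uf\notin F$ for some $f\in F$. The reward with $r_a=f$ and all other entries zero lies outside the subspace. For the third, $\mathbf 1_{C_i}(r_a-r_{a'})$ ranges over a space of dimension $d_i\ge2$.

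Fix a remaining reward for which $F$ is complete. Because condition 1 is excluded, each tie between two actions at a state defines an affine hyperplane in $F$ or the empty set. On each open cell of this arrangement there is a unique greedy policy $\sigma$, and $r_\sigma+\gamma P_\sigma v\in F$ throughout the cell. Taking differences gives $P_\sigma F\subseteq F$, and then $r_\sigma\in F$.

Hence $\sigma$ is constant on each $C_i$. Multiplying $P_\sigma F\subseteq F$ by $\mathbf 1_{C_i}$ shows that its value there lies in $A_i$. The cells are dense, so continuity proves (a).

Now let $d_i\ge2$. Suppose two cells with a common facet use different actions $a,a'$ on $C_i$. By continuity,
$$\mathbf 1_{C_i}(r_a-r_{a'})+\gamma\mathbf 1_{C_i}(P_a-P_{a'})v=0$$
on that facet, and therefore on an affine hyperplane. This implies condition 3, which was excluded.

Any two cells are joined by a chain of common facets. One action $a\in A_i$ is therefore greedy on $C_i$ for all $v$. Taking $v=0$ shows that its reward is largest. Replacing $v$ by $tv$ and letting $t\to\pm\infty$ gives $P_{a'}v=P_av$ on $C_i$ for all $a'$. So no state of $C_i$ is controlled, and $A_i=A$. ∎

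### A.2 Dominance

We use the geometric Brascamp–Lieb inequality (Barthe, 1998; Bennett et al., 2008). Suppose that linear maps $L_s:\mathbb R^D\to\mathbb R^N$ and weights $c_s>0$ satisfy $L_sL_s^\top=I_N$ and $\sum_sc_sL_s^\top L_s=I_D$. Then nonnegative integrable functions $f_s$ satisfy
$$\int\prod_sf_s(L_sx)^{c_s}\,dx\le\prod_s\Big(\int f_s\Big)^{c_s}.$$

*Proof of Lemma 3.* Let $\phi_s\in\mathbb R^{d_i}$, for $s\in C_i$, be the rows of an orthonormal basis of $F_i$. They are nonzero because $\mathbf 1_{C_i}\in F_i$. Put $u_s=\phi_s/\|\phi_s\|_2$ and $c_s=\mu(s)\|\phi_s\|_2^2$. Then $\sum_sc_su_su_s^\top=I$ and $\sum_sc_s=d_i$.

The vector of action rewards at $s$ is $W\phi_s$, where $W$ is a standard Gaussian $N\times d_i$ matrix. The maps $L_sW=Wu_s$ satisfy the hypotheses above.

Fix $a$. Let every $f_s$ be the standard Gaussian density on $\mathbb R^N$, multiplied by the indicator that coordinate $a$ is largest. Then $\int f_s=1/N$. Since $\sum_sc_s\|Wu_s\|_2^2=\|W\|_{\mathrm F}^2$ and $\sum_sc_s=d_i$, the left side is the probability that $a$ is best throughout $C_i$. This probability is thus at most $N^{-d_i}$. Summing over $a$ finishes the proof. ∎

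### A.3 The envelope inequality

*Proof of Lemma 4.* If $n=1$, then $M=-\infty$. Assume $n\ge2$, and let $I=\{l:x_l\ne0\}$.

A vector $y\in\mathbb R^n$ satisfies $\inf_t\max_l(y_l+tx_l)\le0$ in each of two cases.

- All its coordinates are negative. Take $t=0$.
- One coordinate $l\in I$ is positive, all others are negative, and $|y_l/x_l|\le|y_k/x_k|$ for every $k\in I\setminus\{l\}$. Take $t=-y_l/x_l$.

Fix $u\ge0$, and put $p=G(u)$ and $q=1-p\le p$. Let $\xi$ have the law of $g_1-u$ given $g_1>u$. Let $\eta$ have the law of $u-g_1$ given $g_1<u$. The ratio of their densities at $z>0$ is proportional to $e^{-2uz}$, which is nonincreasing. We can therefore take independent pairs $(\xi_l,\eta_l)$ with these marginals and $\xi_l\le\eta_l$.

For $l\in I$, write $\bar\xi_l=\xi_l/|x_l|$ and $\bar\eta_l=\eta_l/|x_l|$. Define
$$X=\#\{l\in I:\bar\xi_l\le\bar\eta_k\text{ for all }k\in I\setminus\{l\}\},$$
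$$Y=\#\{l\in I:\bar\eta_l\le\bar\xi_k\text{ for all }k\in I\setminus\{l\}\}.$$
Apply the two cases to $y=g-u\mathbf 1$ and to $y=g+u\mathbf 1$, conditioning on the signs. This gives
$$\Pr(M\le u)\ge p^n+qp^{n-1}\,\mathbb EX,\qquad \Pr(M\le-u)\ge q^n+pq^{n-1}\,\mathbb EY.\tag{2}$$

We claim that $X\ge1$ and $X+Y\ge2$ always hold. An index $l_1$ minimizing $\bar\xi$ is counted by $X$. If it is not counted by $Y$, let $l_2$ minimize $\bar\xi$ on $I\setminus\{l_1\}$. Then $\bar\xi_{l_2}<\bar\eta_{l_1}$, and $\bar\xi_{l_2}\le\bar\xi_k\le\bar\eta_k$ for every other $k$. So $X$ also counts $l_2$, which proves the claim.

Let $D(z)=\Pr(M\le z)-G(z)^{n-1}$. By (2) and the claim,
$$D(u)\ge qp^{n-1}(\mathbb EX-1)\ge0,\qquad D(-u)\ge-pq^{n-1}(\mathbb EX-1)\ge-D(u).$$
The last step uses $q\le p$ and $n\ge2$.

The density $\omega=(G^j)'$ satisfies $\omega(u)\ge\omega(-u)$ for $u\ge0$, so $\int\omega D\ge0$. Therefore
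$$\mathbb E\,G(M)^j=\int\omega(z)\Pr(M>z)\,dz\le1-\int\omega\,G^{n-1}=\frac{n-1}{n-1+j}.\qquad∎$$

### A.4 The product inequality

*Proof of Theorem 5.* Since $\alpha>0$, Lemma 2 applies to some reward for which $F$ is complete. This proves the assertions about $d_i\ge2$ and shows that every $A_i$ is nonempty.

For $d_i\ge2$, let $E_i$ be the event in Lemma 3. For $d_i=1$, let $E_i$ be the event that Lemma 2(a) holds on $C_i$. Each $E_i$ depends only on the rewards on $C_i$. The spaces $F_i$ are orthogonal, so the events are independent and $\alpha\le\prod_i\Pr(E_i)$.

Lemma 3 supplies the factor $N^{-(d-b)}$. It remains to bound $\Pr(E_i)$ when $d_i=1$ and $j=N-n_i\ge1$. The numbers $g_a=\sqrt{\mu(C_i)}\,r_a|_{C_i}$ are independent standard normals.

For $a\notin A_i$, choose $v\in F$ with $P_av$ nonconstant on $C_i$. Every $P_lv$ with $l\in A_i$ is constant there. Hence for some $s\in C_i$ the vector
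$$x^a=\big((P_lv)(s)-(P_av)(s)\big)_{l\in A_i}$$
is nonzero. Applying the event $E_i$ to all multiples of $v$ gives
$$g_a\le M_a:=\inf_t\max_{l\in A_i}(g_l+tx^a_l).$$
Condition on $(g_l)_{l\in A_i}$, then use Hölder's inequality and Lemma 4:
$$\Pr(E_i)\le\mathbb E\prod_{a\notin A_i}G(M_a)\le\prod_{a\notin A_i}\big(\mathbb E\,G(M_a)^j\big)^{1/j}\le\frac{n_i-1}{N-1}.$$
This proves (1). Positivity of $\alpha$ then gives $n_i\ge2$. ∎

### A.5 Matching examples

We use kernels supported on two states $x,x'$ that $F$ separates. For functions $\lambda_a:S\to[0,1]$, let $P_a(s,x')=\lambda_a(s)$ and $P_a(s,x)=1-\lambda_a(s)$. Then
$$(B_rv)(s)=\gamma v(x)+\max_a\{r_a(s)+\lambda_a(s)t\},\qquad t=\gamma(v(x')-v(x)).\tag{3}$$

*Proof of Theorem 6.* Take $d$ groups of $L\ge2$ states, and assign $d_i$ groups to $C_i$. If $d_i\ge2$, add one further state $z_i$ to $C_i$. Let $F$ consist of the functions that are constant on each group and whose value at $z_i$ is the average of the $d_i$ group values in $C_i$.

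Clearly $\mathbf 1_{C_i}F\subseteq F$. Every $\{0,1\}$-valued function in $F$ is constant on $C_i$, so these sets are the components.

Choose $x,x'$ in different groups, an action $a_0$, and sets $A_i\ni a_0$ of size $n_i$. On components with $d_i\ge2$, put $\lambda_a=0$ for all $a$. On a component with $d_i=1$, use the following values:

- $\lambda_{a_0}=1$;
- $\lambda_a=0$ for $a\in A_i\setminus\{a_0\}$;
- for $a\notin A_i$, $\lambda_a=1/L$ at one state and $\lambda_a=0$ at the others.

The instance has the prescribed profile.

Let $Z$ be the encoder whose coordinates are the group values, and let $K$ be its Gram matrix under uniform $\mu$. Then $\Phi_L=ZK^{-1/2}$ is whitened. As $L\to\infty$, we have $K\to I/d$, so the reward $\Phi_Lw_a$ on group $l$ tends to $\sqrt d\,w_a(l)$.

Call $w$ *favorable* if no two actions tie in any coordinate and the following hold.

1. For each $d_i\ge2$, one action maximizes $w_a(l)$ for all groups $l$ in $C_i$.
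2. For each $d_i=1$, with group $l$, the maximizer of $w_a(l)$ over $a\ne a_0$ lies in $A_i$.

Fix a favorable $w$, and let $r=\Phi_Lw$ with $L$ large. If $d_i\ge2$, one action $a$ is best on every group of $C_i$, and hence at $z_i$. The update there is $\gamma v(x)+r_a$.

If $d_i=1$, let $\rho$ be the largest reward on $C_i$ among $A_i\setminus\{a_0\}$. For large $L$, every $a\notin A_i$ satisfies
$$r_a\le\rho\qquad\text{and}\qquad r_a\le(1-1/L)\rho+r_{a_0}/L.$$
The maximum in (3) then equals $\max\{\rho,r_{a_0}+t\}$ throughout $C_i$, for every $t$. So $F$ is complete for $\Phi_Lw$ for all large $L$.

For Gaussian $w$, the probability of being favorable is exactly the right side of (1). Fatou's lemma shows that $\liminf_L\alpha$ is at least this value. Theorem 5 gives the reverse bound. ∎

For the remark after Theorem 6, let $f\in F$ equal $1$ and $-1$ on the two groups of $C_i$ and vanish elsewhere. Give one action the reward $f$ and the others $-f$. Then $B_r0=|f|$ equals one on both groups and zero at $z_i$, so its distance from $F$ is at least $1/2$.

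*Proof of Corollary 7.* If $b<d$, then (1) gives $\alpha\le1/N$. If some $n_i<N$, it gives $\alpha\le(N-2)/(N-1)$. The larger of these two numbers is the threshold in (ii). This proves (i) and (ii).

For (iii), use (1) together with $(n_i-1)/(N-1)\le e^{-(N-n_i)/(N-1)}$. Part (iv) follows from the structural assertions of Theorem 5.

For sharpness, apply Theorem 6 with one component of type $(2,N)$, or, when $N\ge3$, one of type $(1,N-1)$. Let all other components have type $(1,N)$. ∎

*Proof of Proposition 8.* Use the same construction with encoder $\Phi_LO$, where $O$ is a Haar orthogonal matrix. Choose the sets $A_i\setminus\{a_0\}$ independently and uniformly. Almost surely $Ow$ has no ties. Given $Ow$, the second condition for being favorable has probability $\prod_i(n_i-1)/(N-1)$.

For the first condition, fix $w$ with distinct $w_a$, and assume $d\ge N$. By invariance of $O$, we may take all $w_a$ in the span of the first $N$ coordinates. Since $\sum_{d_i\ge2}d_i\le2k$, the condition depends on a block of $O$ of size at most $2k\times N$.

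A block of fixed size in $\sqrt d\,O$ converges in total variation to independent standard normals (Diaconis et al., 1992). For Gaussian rows, the maximizing actions are independent with a common law $(p_a)$. By convexity, the first condition then has probability
$$\prod_{d_i\ge2}\sum_ap_a^{d_i}\ge\prod_{d_i\ge2}N^{1-d_i}=N^{-k}.$$
The total variation error tends to zero with $d$, uniformly in $w$ and the profile. Apply Fatou's lemma in $L$. Then fix a large $L$ and a choice of $O$ and $(A_i)$ that does at least as well as the average. ∎

## B Proofs for Certification

### B.1 A known encoder

*Proof of Theorem 9(i).* **Upper bound.** Fix an action $a_0$. For each $a\ne a_0$, use the reward equal to $1$ for $a$, to $1/2$ for $a_0$, and to $-1$ for all other actions. For small $v$ the update is $\mathbf 1+\gamma P_av$. Completeness therefore makes every $a\ne a_0$ lumpable.

Suppose that $P_{a_0}v$ is nonconstant on a block $C$. Write $y(s)=\gamma(P_{a_0}v)(s)$ and $y_a=\gamma P_av|_C$. Choose $a\ne a_0$ and $s\in C$ maximizing $|y(s)-y_a|$. Rescale $v$, by a negative factor if needed, so that $y(s)-y_a=1$.

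Under the reward indexed by $a$, every action other than $a_0$ has value at most $y(s)$ on $C$. The update at $s$ is therefore $y(s)+1/2$. By maximality and nonconstancy, some $s'\in C$ has $y(s')<y(s)$, and the update there is smaller. This contradicts completeness.

**Lower bound.** Take $m\le N-2$ rewards, a block $C$ with at least two states, and $s_0\in C$. Let $T_j$ be the set of actions in $A\setminus\{a_0\}$ whose $j$th reward on $C$ is largest.

There is a nonzero $\chi\in\mathbb R^{A\setminus\{a_0\}}$ with $\sum_{a\in T_j}\chi_a=0$ for all $j$. On each $T_j$, it either vanishes or takes both signs. This is the linear-algebra device of Seymour (1974).

Use (3) with $x,x'$ in different blocks and $\lambda_{a_0}\equiv1$. For $a\ne a_0$ and a small $\epsilon>0$, put
$$\lambda_a(s_0)=\epsilon\,\mathbf 1[\chi_a>0],\qquad \lambda_a=\epsilon\,\mathbf 1[\chi_a<0]\text{ on }C\setminus\{s_0\},\qquad \lambda_a=0\text{ off }C.$$
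These kernels are not all lumpable, and every state is controlled.

Let $\rho$ be the common reward of $T_j$ on $C$. If $\chi$ takes both signs on $T_j$, the maximum in (3) is $\max\{\rho,\rho+\epsilon t,r_{a_0}+t\}$ throughout $C$.

Suppose instead that $\chi$ vanishes on $T_j$. For small $\epsilon$, every $a\notin T_j\cup\{a_0\}$ satisfies $r_a\le(1-\epsilon)\rho+\epsilon r_{a_0}$. The maximum is then $\max\{\rho,r_{a_0}+t\}$ throughout $C$. Thus $F$ is complete for all $m$ rewards. ∎

*Proof of Theorem 9(ii).* **Upper bound.** Use the isolation queries of Anonymous (2026). Reward $0$ for $a$, reward $-1$ for the other actions, and continuation $\mathbf 1_{C_j}$ produce $\gamma P_a\mathbf 1_{C_j}$. It suffices to test $j\le d-1$, because $P_a\mathbf 1=\mathbf 1$.

**Lower bound.** Every lumpable instance answers yes to every query. A deterministic test therefore makes the same queries $(r^j,v^j)_{j\le m}$ on all such instances and accepts. Write $q^j\in\mathbb R^d$ for the block values of $v^j$. Queries with constant $q^j$ succeed for all kernels and can be ignored.

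Take $C$ and $s_0$ as above. By avoiding finitely many hyperplanes, choose strictly positive block distributions $p_a$ such that each remaining query has a unique maximizer of $r_a^j|_C+\gamma\langle p_a,q^j\rangle$. Give every state these block distributions.

If $m<N(d-1)$, some action $a$ is the maximizer in at most $d-2$ queries. Choose $z\ne0$ orthogonal to $\mathbf 1$ and to the vectors $q^j$ of those queries. At $s_0$ only, replace $p_a$ by $p_a+\epsilon z$. For small $\epsilon$, no maximizer and no queried update changes. The test then accepts a nonlumpable instance. ∎

### B.2 Fixed reward weights

We use a standard fact about semialgebraic sets (van den Dries, 1998, Chapter 4). Suppose $Z\subseteq\Theta\times\mathbb R^D$ is semialgebraic and every fiber over $\Theta$ has codimension greater than $\dim\Theta$. Then the projection of $Z$ to $\mathbb R^D$ has dimension below $D$, and is therefore null.

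*Proof of Theorem 10.* **Lower bounds.** The bound $N-1$ follows from the controlled instances in the proof of Theorem 9(i).

Now take $m\le2d-2$ weight tuples and fix $a_0$. Choose an open set $U\subset\{y\in\mathbb R^d:y(1)>0\}$ on which every function $\max_{a\ne a_0}\langle w_a^j,y\rangle$ is linear. Write this function as $\langle\bar w^j,y\rangle$, and put $\delta^j=w^j_{a_0}-\bar w^j$.

Split the $\delta^j$ into two families of size at most $d-1$, with nonzero normal vectors $u$ and $u'$. If these are parallel, then $u$ is orthogonal to every $\delta^j$, and we replace $u'$ by any vector independent of $u$. In either case $u,u'$ are independent, and each $\delta^j$ is orthogonal to one of them.

Since $d\ge3$, we can choose $y\in U\setminus\operatorname{span}(u,u')$. Shrink $u,u'$ so that the four points
$$y_{ee'}=y+eu+e'u',\qquad e,e'\in\{0,1\},$$
lie in $U$. Give four states the rows $\ell_sy_s$, where $\ell_s=1/y_s(1)>0$. These rows are distinct and span three dimensions. Add $d-3$ rows with first coordinate one to obtain rank $d$, and put $\ell_s=1$ on them. The resulting space is
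$$F=\Big\{f:\sum_{e,e'}(-1)^{e+e'}f(ee')/\ell_{ee'}=0\Big\}.$$
Its encoder has $d+1$ distinct rows, so it is not a partition space.

Use (3) with two distinct states $x,x'$. Put $\lambda_{a_0}(s)=\epsilon\ell_s$ for a small $\epsilon>0$, and $\lambda_a=0$ otherwise. Every state is controlled. On the four special states, the $j$th update is
$$\gamma v(x)+\ell_s\langle\bar w^j,y_s\rangle+\ell_s\big(\langle\delta^j,y_s\rangle+\epsilon t\big)_+.$$
The first two terms satisfy the equation defining $F$. So does the third, because $\langle\delta^j,y_{ee'}\rangle$ depends on at most one of $e,e'$. Hence $F$ is complete for all $m$ rewards, and $T(d,N)\ge2d-1$.

**General upper bound.** Suppose that $F$ is not a partition space. Then the encoder has more than $d$ distinct rows. Choose a minimal dependent family of distinct rows $\phi_1,\dots,\phi_h$, at states $s_1,\dots,s_h$. Their first coordinates equal one, so $3\le h\le d+1$. Write $\sum_iz_i\phi_i=0$ with every $z_i\ne0$.

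All states are controlled, so for a generic $v\in F$ each vector $\kappa_i=(\gamma(P_av)(s_i))_a$ is nonconstant. Completeness for $\Phi w$, applied to $tv$, implies
$$\sum_{i=1}^hz_i\max_a\{\langle w_a,\phi_i\rangle+t\kappa_{ia}\}=0\qquad\text{for all }t\in\mathbb R.\tag{4}$$

We claim that, for fixed $(\phi_i,\kappa_i)_i$, the solutions $w$ of (4) lie in finitely many subspaces of codimension at least $e_h=\lceil h/2\rceil-1$.

The $i$th term has a breakpoint in $t$. The location of any breakpoint is given by one of finitely many nonzero linear forms in the vector $w\phi_i=(\langle w_a,\phi_i\rangle)_a$. By (4), each breakpoint is shared with another term. The graph joining terms that share a breakpoint therefore has no isolated vertex.

An inclusion-minimal edge cover of this graph has at least $\lceil h/2\rceil$ edges. Each of its edges has a private endpoint, which lies on no other edge of the cover. Delete one edge. The remaining edges involve at most $h-1$ rows. These rows are independent, so their vectors $w\phi_i$ can be prescribed freely. Each remaining edge gives a linear equation that involves its private endpoint. The equations are therefore independent, which proves the claim.

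The parameters $(\phi_i,\kappa_i)_i$ range over a semialgebraic set of dimension at most $h(d-1+N)$, and condition (4) is semialgebraic. We have $e_h\ge h/4$ for $h\ge3$. So $m=4(d+N)$ gives $me_h>h(d-1+N)$. By the dimension fact, almost every list of this length forces a partition space.

Append the $N-1$ state-independent rewards from Theorem 9(i), which the bias coordinate represents. They force lumpability, and so $T(d,N)\le4d+5N$.

**Two actions.** Let $m=2d$ and $\delta^j=w_1^j-w_2^j$. For almost every list, the $\delta^j$ span $\mathbb R^d$. In (4), put $\ell_i=\kappa_{i1}-\kappa_{i2}\ne0$ and $y_i=\phi_i/\ell_i$. The $i$th term has a single breakpoint, at $-\langle\delta^j,y_i\rangle$, with slope jump $\nu_i=z_i|\ell_i|\ne0$.

Let $\Pi_j$ partition $\{1,\dots,h\}$ according to these breakpoints. By (4), $\nu$ sums to zero on every class of every $\Pi_j$. In particular, no class is a singleton.

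Any vector $\nu'$ with the same zero-sum property satisfies $\langle\delta^j,\sum_i\nu_i'y_i\rangle=0$ for all $j$. Hence $\sum_i\nu_i'y_i=0$, and minimal dependence makes $\nu'$ a multiple of $\nu$. The partitions thus determine $\nu$ up to scale.

Fix one of the finitely many choices of $h$ and $(\Pi_j)_j$. The differences $y_i-y_h$, for $i<h$, satisfy the fixed relation $\sum_{i<h}\nu_i(y_i-y_h)=0$. Up to a common scale, they range over a semialgebraic set of dimension at most $(h-2)d-1$.

The condition that $\langle\delta^j,y_i\rangle$ be constant on the classes of $\Pi_j$ depends only on these differences up to scale. By the edge-cover argument it has codimension at least $e_h\ge(h-2)/2$. Since $2d\,e_h>(h-2)d-1$, almost every list of length $2d$ forces a partition space.

It remains to show lumpability. The $\delta^j$ span, so on each block $C$ some listed reward has $r_1\ne r_2$, say $r_1>r_2$. Small continuations show that $P_1v$ is constant on $C$ for all $v\in F$. Then
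$$\big(r_2-r_1+\gamma t(P_2-P_1)v\big)_+$$
is constant on $C$ for every $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $(P_2-P_1)v$ is constant on $C$. Both actions are therefore lumpable.

**Uncontrolled states.** Given any finite list, choose a relatively open subset of $\{y:y(1)=1\}$ on which every $\max_a\langle w_a^j,y\rangle$ is linear. Choose $d+1$ distinct rows in it that span $\mathbb R^d$, and set every $P_a=I$. Each listed update equals $\max_ar_a+\gamma v\in F$, although $F$ is not a partition space. ∎
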